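# Stability of DC microgrids with constant power load for all gains and communication graphs: how many sources can one voltage sensor serve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DC microgrid with a constant power load (CPL) can share current by consensus while only a few sources measure the bus voltage. For the single-bus model with resistive cables and ideal converters, the known small-signal stability conditions are a load limit and a graph-dependent bound on the ratio of the control gains. This paper determines how far the second condition can be dropped, for fixed undirected graphs without delay. The answer depends on the weighted number $N$ of sources per voltage sensor, the relative mismatch $\delta<1$ of the source resistances, and the load reserve. If all loads below the limit are allowed, the largest $N$ that guarantees stability for all positive gains and all connected weighted graphs is exactly $1+(2/\delta-1)^2$. With any fixed positive reserve, the threshold becomes $\exp\big(\pi^2/(2\delta^2)+O(1/\delta)\big)$ as $\delta\to0$. A uniform two-sided estimate joins the two regimes. It rests on a maximum-norm resolvent bound for graph Laplacians that is sharp up to an additive constant.

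## 1. Introduction

The distributed generators (DGs) of a DC microgrid should share the load in prescribed proportions and hold the bus at its rated voltage. Droop control meets these objectives only approximately. Distributed control removes the steady-state errors by exchanging data between neighbors (Nasirian et al., 2015; Zhao & Dörfler, 2015). In a single-bus system, voltage recovery needs the bus measurement at only a few DGs (Guo et al., 2018; Liu et al., 2018).

The stability of such a scheme with a CPL was studied by Liu et al. (2018), who gave two sufficient conditions. The first is a load limit $P<P_{\sup}$, which involves neither the graph nor the integral gains. The second is $b_1>\gamma_1b_2$, where $b_1$ is the consensus gain and $b_2$ is the voltage gain. The number $\gamma_1$ comes from the eigenvectors of a matrix containing the Laplacian, so it must be recomputed when a link or the load changes. One of their simulations violates the second condition and is still stable, and they leave this conservativeness open.

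Graph-independent results exist for other controllers. Tucci et al. (2018) treat current loads, with arbitrary connected graphs when the ratings are equal. Nahata, Turan and Ferrari-Trecate (2020) allow nonlinear loads within certain bounds, using a controller that also communicates its integrator states. Both schemes regulate an average voltage, so the number of bus sensors plays no role. Chevalier et al. (2020) use zero exclusion to obtain certificates independent of the electrical topology. Tegling, Bamieh and Sandberg (2023) show that several consensus laws lose stability as the network grows.

These works leave a basic question about the controller of Liu et al. unanswered. One sensor is enough for the steady state, but how many sources can it serve before stability depends on the tuning and the graph? Within their delay-free small-signal model, this paper makes three contributions.

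- A closed-form test guarantees stability for all connected graphs, all positive gains and all $P<P_{\sup}$. It is also necessary when the sensors are at DGs with above-average voltage drop (Theorem 1). It gives the exact threshold $1+(2/\delta-1)^2$ for the number of sources per sensor.
- A fixed load reserve raises the threshold to $\exp\big((1+o(1))\pi^2/(2\delta^2)\big)$ as $\delta\to0$. An explicit sufficient condition (Theorem 2) and matching unstable microgrids (Theorem 3) are obtained for every reserve.
- The underlying resolvent bound is proved with its optimal leading constant (Lemmas 1 and 2).

Section 2 describes the system, and Section 3 contains the stability analysis. Section 4 gives examples and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Distributed control framework

### 2.1. Basic model and assumptions

We use the model of Liu et al. (2018). There are $n\ge2$ DGs, and the assumptions are:

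1) Each converter is an ideal controlled voltage source.
2) DG $i$ reaches a common bus through a resistance $r_i$.
3) The bus supplies one ideal CPL of power $P>0$.

The output voltages $u_i$, the currents $i_i$ and the bus voltage $u_L$ satisfy

$$u_L\sum_{i=1}^n i_i=P,\qquad u_i=r_ii_i+u_L. \tag{1}$$

### 2.2. Graph and control law

The communication graph is fixed, undirected, connected and free of delay. It has weights $a_{il}=a_{li}\ge0$ and Laplacian $L$. The control law is

$$u=v_{ref}1_n-Ci+\int\big[-b_1KLKi+b_2(v_{ref}-u_L)g\big]\,dt. \tag{2}$$

Here $b_1,b_2>0$, the matrix $C=\mathrm{diag}\{c_i\}$ contains the droop gains, and $K=\mathrm{diag}\{1/k_i\}$ contains the sharing coefficients $k_i>0$. The vector $g$ is nonnegative and nonzero. DG $i$ is called a *sensor* if $g_i>0$. We put $d_i=r_i+c_i>0$.

In the steady state, $u_L=v_{ref}$ and the currents are proportional to the $k_i$. Throughout, the load is below the limit of Liu et al.:

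$$P<P_{\sup}=\frac{v_{ref}^2(\sum k_i)^2}{\sum k_i^2d_i}. \tag{3}$$

The *reserve* is $\varepsilon_P=1-P/P_{\sup}\in(0,1)$.

### 2.3. Mismatch and sources per sensor

The steady-state drop across $d_i$ is proportional to $k_id_i$. Let $\bar d=\sum k_i^2d_i/\sum k_i$ be the weighted average of these numbers, and define

$$\mu_i=\frac{k_i^2d_i}{\sum_l k_l^2d_l},\qquad h_i=\frac{\bar d}{k_id_i}-1,\qquad f_i=\frac{k_ig_i}{\mu_i\sum_l k_lg_l}. \tag{4}$$

Write $\langle x,y\rangle=\sum\mu_ix_iy_i$, without conjugation, and $\|x\|^2=\langle x,\bar x\rangle$. Then $\langle h,1_n\rangle=0$, $f\ge0$ and $\langle f,1_n\rangle=1$.

The *mismatch* is $\|h\|_\infty=\max|h_i|$. It vanishes exactly when droop control alone shares the current correctly. The *number of sources per sensor* is

$$N=\|f\|^2=1+\|f-1_n\|^2. \tag{5}$$

If the $\mu_i$ are equal and $n_s$ sensors have equal $k_ig_i$, then $N=n/n_s$. If all $g_i\in\{0,1\}$, then $N$ equals $\sum k_i/\sum k_ig_i$ up to a factor between $1-\|h\|_\infty$ and $1+\|h\|_\infty$.

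Any positive $\mu$ with sum one and any $h$ with $h_i>-1$ and $\langle h,1_n\rangle=0$ can occur. They are realized by

$$k_i=\mu_i(1+h_i),\qquad d_i=\mu_i/k_i^2. \tag{6}$$

## 3. Stability analysis

The analysis uses two definitions and three lemmas. The imaginary unit is $\mathrm j$, and

$$\Lambda(t)=\frac1\pi\sqrt{2\ln\max\{t,1\}}.$$

**Definition 1.** A microgrid is specified by $k,d,g,v_{ref}$ and $P$. It is *universally stable* if all eigenvalues of its linearization have negative real part for every connected weighted graph and all $b_1,b_2>0$.

**Definition 2.** Let $0<\delta<1$ and $0\le\varepsilon<1$. The threshold $N^*(\delta,\varepsilon)$ is the infimum of $N$ over all microgrids, of any size, that have $\|h\|_\infty\le\delta$ and $\varepsilon_P\ge\varepsilon$ and are not universally stable.

**Lemma 1.** Let $\mu$ be positive with sum one, let $L$ be a weighted Laplacian, and put $A=\mathrm{diag}\{\mu_i\}^{-1}L$ and $R=\mathrm j(\mathrm jI+A)^{-1}$. If $f\ge0$, $\langle f,1_n\rangle=1$, and $v$ is real with $\|v\|_\infty\le1$, then

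$$|\langle f,Rv\rangle|\le2+\Lambda\big(\|f\|^2\|v\|^2\big). \tag{7}$$

**Lemma 2.** There are absolute constants $p_0,C_1$ such that the following holds for each integer $p\ge p_0$. There exist a weighted path on nodes $1,\dots,J$, with Laplacian $L_0$, and positive integers $m_1,\dots,m_J$ with two properties.

1) The sum $n_0=\sum m_l$ satisfies $\ln n_0\le\pi^2p^2/2+C_1p$.
2) For every complex $\zeta$ with $|\zeta|\le p-3$, there is a real $v$ with $\|v\|_\infty\le1$ such that $z_J=\zeta$, where

$$(L_0+\mathrm jM)z=\mathrm jMv,\qquad M=\mathrm{diag}\{m_l\}. \tag{8}$$

**Lemma 3.** Consider (8) for any path with nonnegative weights and positive integers $m_l$. Replace node $l$ by a cluster of $m_l$ consecutive nodes joined by links of weight $\Omega$, and add $1/\Omega$ to each original weight. Let $L_\Omega$ be the Laplacian of the resulting connected path. Extend $v$ and $z$ to be constant on clusters. Then $\mathrm j(\mathrm jI+L_\Omega)^{-1}v\to z$ as $\Omega\to\infty$.

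**Remark:** A bound of order $\sqrt{\ln\|f\|^2}$ in (7), with a larger constant, follows from Hölder's inequality and the $L^p$ sector theorem of Liskevich and Perelmuter (1995). The idea of testing a Laplacian against a nonlinear function of a complex vector, link by link, comes from that work; see also Haase, Kunstmann and Vogt (2016). The sharp constant is obtained here with a test function that depends on the phase.

### 3.1. Small-signal model

Put $x=K\Delta i$, $\upsilon=\Delta u_L/\bar d$ and $w=1_n+h$. Differentiate (2), linearize with (1), and divide row $i$ by $k_id_i$. This gives

$$\dot x+w\dot\upsilon=-Ax-bf\upsilon,\qquad\langle w,x\rangle+(1-\varepsilon_P)\upsilon=0, \tag{9}$$

where

$$A=b_1\,\mathrm{diag}\{k_i^2d_i\}^{-1}L,\qquad b=b_2\frac{\sum k_ig_i}{\sum k_i}.$$

After scaling the weights, $A$ has the form used in Lemma 1. It is symmetric for $\langle\cdot,\cdot\rangle$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Define

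$$R(s)=s(sI+A)^{-1},\qquad Y(s)=\langle h,R(s)h\rangle,\qquad Z(s)=\langle f,R(s)h\rangle.$$

Since $R(s)1_n=1_n$, we have $\langle w,Rw\rangle=1+Y$ and $\langle w,Rf\rangle=1+Z$. A Schur complement in (9) shows that the characteristic polynomial is $\Pi(s)=\chi(s)\prod_{l\ge2}(s+\lambda_l)$, where

$$\chi(s)=s\big(\varepsilon_P+Y(s)\big)+b\big(1+Z(s)\big). \tag{10}$$

It has degree $n$ and leading coefficient $\varepsilon_P+\|h\|^2>0$.

Let $\hat h_l$ be the coordinates of $h$ in an orthonormal eigenbasis of $A$. Then $Y(s)=\sum_{l\ge2}\hat h_l^2\,s/(s+\lambda_l)$, so $\mathrm{Re}\,Y(s)\ge0$ for $\mathrm{Re}\,s\ge0$. Also $Y(0)=Z(0)=0$.

Hence, at $b=0$, $\Pi$ has a simple root at zero and all other roots in the open left half-plane. The zero root moves to $-b/\varepsilon_P+O(b^2)$, so the system is stable for small $b>0$. Moreover, $\Pi(0)>0$ for all $b>0$.

If a microgrid is not universally stable, continuity therefore gives a graph and gains with a root $\mathrm j\omega$, $\omega>0$. Dividing both gains by $\omega$ moves this root to $\mathrm j$. Thus

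$$\mathrm j(\varepsilon_P+Y)+b(1+Z)=0\quad\text{for some graph and positive gains.} \tag{11}$$

Here and below, $R$, $Y$ and $Z$ without an argument are evaluated at $s=\mathrm j$. Equation (11) forces $h\ne0$. With $z=Rh$, the eigenbasis expansion then gives

$$\mathrm{Re}\,Y=\|z\|^2>0,\qquad\mathrm{Im}\,Y>0,\qquad|Y|\le\|h\|\,\|z\|. \tag{12}$$

Two further consequences of (11) are

$$\mathrm{Re}\big[(\varepsilon_P+Y)\overline{(1+Z)}\big]=0,\qquad\mathrm{Re}(1+Z)=\frac{\mathrm{Im}\,Y}{b}>0. \tag{13}$$

### 3.2. Stability conditions without load reserve

Define

$$\Xi=\|h\|\sqrt{N-1}-\langle h,f\rangle. \tag{14}$$

**Theorem 1.** If $\Xi\le2$, the microgrid is universally stable for every $P<P_{\sup}$. Conversely, suppose that $\Xi>2$ and that $k_id_i>\bar d$ at every sensor. Then some graph and gains give an eigenvalue with positive real part for all $P<P_{\sup}$ sufficiently close to $P_{\sup}$.

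**Proof.** Put $\tilde f=f-1_n$. The smallest eigenvalue of the real quadratic form $\langle h,x\rangle\langle\tilde f,x\rangle$ is $\big(\langle h,\tilde f\rangle-\|h\|\|\tilde f\|\big)/2=-\Xi/2$.

Suppose that $\Xi\le2$ and (11) holds. Since $\langle z,1_n\rangle=0$, we have $Z=\langle\tilde f,z\rangle$. Applying the form to the real and imaginary parts of $z$ gives $\mathrm{Re}(Y\bar Z)\ge-\Xi\|z\|^2/2$. By (12) and (13),

$$0=\varepsilon_P\,\mathrm{Re}(1+Z)+\|z\|^2+\mathrm{Re}(Y\bar Z)>(1-\Xi/2)\|z\|^2\ge0.$$

This contradiction proves the first statement.

For the converse, $\Xi>2$ implies that $h$ and $\tilde f$ are nonzero. The vector $y=h/\|h\|-\tilde f/\|\tilde f\|$ is nonzero, has mean zero, and satisfies

$$\langle h,y\rangle\langle f,y\rangle=-\Xi\|y\|^2/2. \tag{15}$$

It differs by a constant vector from $y'=h/\|h\|-f/\|\tilde f\|$. Because $h_i<0$ wherever $f_i>0$, the entries $y_i'$ and $h_i$ have the same sign and vanish together.

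Put $\sigma_i=\mu_ih_i/y_i'>0$ if $h_i\ne0$, and $\sigma_i=1$ otherwise. Take the complete graph with $a_{il}=\sigma_i\sigma_l/\sum_m\sigma_m$. Since $\sum\sigma_iy_i'=0$, we get $(Ly)_i=(Ly')_i=\mu_ih_i$. With $b_1=\sum k_i^2d_i$, this reads $Ay=h$.

Let $a=\langle h,y\rangle=\langle Ay,y\rangle>0$. Near $s=0$,

$$Y(s)=as-\|y\|^2s^2+O(s^3),\qquad Z(s)=\langle f,y\rangle s+O(s^2).$$

Set $\varepsilon_P=0$ in (10) and divide by $1+Z(s)$. By (15), the characteristic equation becomes

$$as^2+\kappa s^3+O(s^4)=-b,\qquad\kappa=(\Xi/2-1)\|y\|^2>0.$$

For small $b>0$, it has the roots

$$s=\pm\mathrm j\sqrt{b/a}+\frac{\kappa b}{2a^2}+O(b^{3/2}),$$

which lie in the open right half-plane. For such a fixed $b$, they remain there for all small $\varepsilon_P>0$. ∎

**Corollary 1.** For $0<\delta<1$,

$$N^*(\delta,0)=1+\left(\frac2\delta-1\right)^2. \tag{16}$$

**Proof.** If $\|h\|_\infty\le\delta$, then $\Xi\le\delta(\sqrt{N-1}+1)$. This is at most 2 when $N$ is at most the right side of (16).

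Any larger $N$ exceeds 2. Use (6) with $\mu=(1/N,\ 1/2-1/N,\ 1/2)$, $h=(-\delta,-\delta,\delta)$ and one sensor at DG 1. Then $\|f\|^2=N$ and $\Xi=\delta(\sqrt{N-1}+1)>2$, so the converse in Theorem 1 applies. ∎

**Remark:** If $N$ is an even integer, one can instead use $N$ DGs with equal $\mu_i$. Half of them, including the sensor, have $h_i=-\delta$, and the rest have $h_i=\delta$.

### 3.3. Stability conditions with load reserve

The instability above was found close to $P_{\sup}$. To measure the effect of a reserve, define $\alpha_0\in(0,\pi/2]$ and $W$ by

$$\sin\alpha_0=\frac{\delta^2}{2\varepsilon+\delta^2},\qquad W(\delta,\varepsilon)=\frac{\cos\alpha_0}{\delta}=\frac{2\sqrt{\varepsilon(\varepsilon+\delta^2)}}{\delta(2\varepsilon+\delta^2)}. \tag{17}$$

Let $\mathcal D$ be the closed disc with diameter $[0,\delta^2]$. For $\varepsilon>0$, the largest argument of a point of $\varepsilon+\mathcal D$ is $\alpha_0$. It is attained at a tangent point of modulus $\sqrt{\varepsilon(\varepsilon+\delta^2)}$.

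**Theorem 2.** Let $0<\delta<1$ and $0<\varepsilon<1$. A microgrid with $\|h\|_\infty\le\delta$ and $\varepsilon_P\ge\varepsilon$ is universally stable if either of the following holds:

$$W(\delta,\varepsilon)>2+\Lambda(N), \tag{18}$$

$$W(\delta,\varepsilon)\ge4+\Lambda(\delta^2N). \tag{19}$$

**Proof.** Suppose that (11) holds. Put $\alpha=\arg(\varepsilon_P+Y)\in(0,\pi/2)$ and $B=|Z|/\delta$. By (13),

$$\cos\alpha=-\mathrm{Re}(Ze^{-\mathrm j\alpha})\le\delta B.$$

By (12), $|Y|^2\le\delta^2\,\mathrm{Re}\,Y$, so $Y\in\mathcal D$ and $\alpha\le\arg(\varepsilon+Y)\le\alpha_0$. Also $\cos\alpha\ge\mathrm{Re}\,Y/|Y|\ge\|z\|/\delta$. Hence

$$B\ge W,\qquad\|z\|\le\delta^2B. \tag{20}$$

Lemma 1 with $v=h/\delta$ gives $B\le2+\Lambda(N)$, which is incompatible with (18).

Now assume (19), so that $B\ge4$. Put

$$v=\delta^{-1}B(BI+A)^{-1}h.$$

The matrix $B(BI+A)^{-1}$ is nonnegative with unit row sums, so $\|v\|_\infty\le1$. Since $B+\lambda\ge|\mathrm j+\lambda|$ for $\lambda\ge0$, (20) gives $\|v\|\le B\|z\|/\delta\le\delta B^2$.

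From $h/\delta=(I+A/B)v$ and $RA=\mathrm j(I-R)$, we obtain

$$z/\delta=(\mathrm j/B)v+(1-\mathrm j/B)Rv.$$

Pair this with $f$ and apply Lemma 1:

$$B\le B^{-1}+\sqrt{1+B^{-2}}\,\big[2+\Lambda(\delta^2NB^4)\big].$$

Because $(B^2-1)/\sqrt{B^2+1}\ge B-2/B\ge B-1/2$, it follows that $B-5/2\le\Lambda(\delta^2NB^4)$. Therefore

$$\Lambda(\delta^2N)^2\ge(B-5/2)^2-\frac8{\pi^2}\ln B>(B-4)^2.$$

The last step uses $3B-39/4>8\pi^{-2}\ln B$ for $B\ge4$. Thus $B<4+\Lambda(\delta^2N)\le W$, contrary to (20). ∎

The next theorem shows that only the additive constant in (19) can be improved.

**Theorem 3.** There is an absolute constant $C_0>0$ with the following property. Let $0<\delta<1$ and $0\le\varepsilon<1$, and let $n$ be an integer with

$$\Lambda(\delta^2n)\ge W(\delta,\varepsilon)+C_0. \tag{21}$$

Then there is a microgrid with $n$ DGs, one sensor, $N=n$, $\|h\|_\infty\le\delta$ and $\varepsilon_P\ge\varepsilon$ that has an eigenvalue with positive real part for some weighted path and some positive gains. Its parameters satisfy $|k_i-1|\le\delta$ and $d_i=k_i^{-2}$.

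**Proof.** Since $W(\delta,\delta^4)\le2$, we may replace $\varepsilon$ by $\max\{\varepsilon,\delta^4\}$ at the cost of adding 2 to $C_0$. So assume $\varepsilon\ge\delta^4$, and choose the load with $\varepsilon_P=\varepsilon$.

Any $h$ with zero sum and $\|h\|_\infty\le\delta$ is realized by $k_i=1+h_i$ and $d_i=k_i^{-2}$. Then $\mu_i=1/n$, and $A=L$ for $b_1=1$. With one sensor, $f$ does not depend on $h$ and $N=n$.

*Step 1: a clustered network.* Apply Lemma 2 with $p=\max\{\lceil p_0\rceil,\lceil W\rceil+4\}$. If $C_0$ is large enough, (21) gives

$$\delta^2n>18n_0. \tag{22}$$

Let $v$ correspond to $\zeta=-(W+1)e^{\mathrm j\alpha_0}$. Write $n=n_0+n_1+2n_2$ with $n_1\in\{n_0,n_0+1\}$. Arrange three groups of clusters along a path, with links of weight zero between the groups.

- The first group is the path of Lemma 2. Cluster $l$ has size $m_l$ and $h=\delta v_l$. The sensor lies in cluster $J$.
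- The second group is one cluster of size $n_1$. Its constant value of $h$ cancels the sum over the first group, and so has modulus at most $\delta$.
- The third group has two clusters of size $n_2$, with $h=\delta$ and $h=-\delta$. They are joined by a link of weight $\lambda n_2/2$.

As $\lambda$ ranges over $(0,\infty)$, the point $Y_0=\delta^2\mathrm j/(\mathrm j+\lambda)$ traces the upper boundary of $\mathcal D$. Choose $\lambda$ so that

$$\varepsilon+Y_0=\sqrt{\varepsilon(\varepsilon+\delta^2)}\,e^{\mathrm j\alpha_0}.$$

In the limit of Lemma 3, $Z=\delta\zeta$. Hence $\mathrm{Im}\,Z<0$, $|1+Z|\le3$, and

$$\mathrm{Re}\big[(\varepsilon+Y_0)\overline{(1+Z)}\big]=|\varepsilon+Y_0|\big(\cos\alpha_0-\delta(W+1)\big)=-\delta|\varepsilon+Y_0|\le-\delta^4.$$

The third group contributes $2n_2Y_0/n$ to $Y$. The limiting resolvent is a contraction on each group, so the other two contribute at most $\delta^2(n_0+n_1)/n$ in modulus. By (22),

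$$|Y-Y_0|\le6\delta^2n_0/n<\delta^4/3.$$

Therefore

$$\mathrm{Im}\,Z<0,\qquad\mathrm{Re}\big[(\varepsilon+Y)\overline{(1+Z)}\big]<0. \tag{23}$$

By Lemma 3, these strict inequalities also hold for the connected path $L_\Omega$ with $\Omega$ large. Fix such a path.

*Step 2: an unstable eigenvalue.* Replacing $h$ by $th$ replaces $Y(s)$ and $Z(s)$ by $t^2Y(s)$ and $tZ(s)$. Consider the curve

$$\Gamma_s(t)=-s\big(\varepsilon+t^2Y(s)\big)\overline{\big(1+tZ(s)\big)},\qquad0\le t\le1.$$

We have $\mathrm{Im}\,\Gamma_{\mathrm j}(0)<0$, and (23) gives $\mathrm{Im}\,\Gamma_{\mathrm j}(1)>0$.

If $\Gamma_{\mathrm j}(t)$ is real, then $t>0$ and $1+tZ=-\mathrm j\kappa(\varepsilon+t^2Y)$ for a real $\kappa$. Comparing imaginary parts and using (23) gives $\kappa>0$. Hence $\Gamma_{\mathrm j}(t)=\kappa|\varepsilon+t^2Y|^2>0$.

So $\Gamma_{\mathrm j}$ has endpoints on opposite sides of the real axis and avoids $(-\infty,0]$. By compactness, both properties persist for $s$ near $\mathrm j$. Choose such an $s$ with $\mathrm{Re}\,s>0$. Then $\Gamma_s(t)>0$ for some $t\in(0,1)$. With mismatch vector $th$ and gain $b=\Gamma_s(t)/|1+tZ(s)|^2>0$, equation (10) gives $\chi(s)=0$. ∎

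**Corollary 2.** There is an absolute constant $C_2$ such that, for all $0<\delta<1$ and $0\le\varepsilon<1$,

$$W(\delta,\varepsilon)-4\ \le\ \frac1\pi\sqrt{2\ln\big(\delta^2N^*(\delta,\varepsilon)\big)}\ \le\ W(\delta,\varepsilon)+C_2. \tag{24}$$

In particular, as $\delta\to0$:

| Reserve | Threshold |
|---|---|
| $\varepsilon\le\delta^4$ | $N^*$ has order $\delta^{-2}$ |
| $\varepsilon/\delta^4\to\infty$ and $\varepsilon/\delta^2\to0$ | $\ln(\delta^2N^*)\sim2\pi^2\varepsilon/\delta^4$ |
| $\varepsilon>0$ fixed | $\ln N^*=\pi^2/(2\delta^2)+O(1/\delta)$ |

**Proof.** By (16), $\delta^2N^*(\delta,\varepsilon)\ge\delta^2N^*(\delta,0)\ge2$, so the middle term is $\Lambda(\delta^2N^*)$. The left inequality follows from (19), and is trivial for $\varepsilon=0$. The right one follows from Theorem 3 with the least admissible $n$. In the three regimes, respectively, $W\le2$, $W\sim2\sqrt\varepsilon/\delta^2\to\infty$, and $W=1/\delta+O(\delta^3)$. ∎

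**Remark:** The lemmas also solve an extremal problem for matrices. Over all weighted Laplacians on $n$ nodes, the maximum absolute row sum satisfies

$$\sup_L\big\|(I+L^2)^{-1}\big\|_\infty=\frac{\sqrt{2\ln n}}{\pi}+O(1).$$

Indeed, $(I+L^2)^{-1}$ is the real part of $\mathrm j(\mathrm jI+L)^{-1}$. Lemma 1, with uniform $\mu$ and $f$ supported at one node, gives the upper bound. For the lower bound, take the largest $p$ with $\pi^2p^2/2+C_1p<\ln n$ and use Lemmas 2 and 3 with $\zeta=p-3$. The unused nodes form one more cluster, attached with weight zero.

## 4. Examples

The following values are evaluated directly from the formulas above.

### A. The six-source benchmark

The system of Liu et al. (2018) has $k=(1,1,1,2,2,2)$, $d=(7,7,6,10.5,10.5,12)\ \Omega$, $g=(0,0,0,1,1,1)$ and $P_{\sup}\approx21.3$ kW. This gives

$$\|h\|\approx0.602,\qquad N\approx1.156,\qquad\langle h,f\rangle\approx-0.229,\qquad\Xi\approx0.47.$$

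By Theorem 1, it is universally stable at every load below $P_{\sup}$. This explains why their case b is stable although it violates their gain condition.

With a single sensor at DG $1,\dots,6$, the values of $\Xi$ are approximately 1.33, 1.33, 1.16, 1.17, 1.17 and 1.18. Since $\Xi$ is convex in $f$, the same conclusion holds for every admissible $g$.

### B. Instability below the load limit

Take 25 DGs with $k_i=1/2$ and 25 with $k_i=3/2$, and let $d_i=k_i^{-2}$. One DG of the first kind is the sensor, with $g_i=1$. Then $\delta=1/2$, $N=50$ and $\Xi=4$.

Use the complete graph, with weight 7 on the links at the sensor and 57 on all other links. Let $b_1=1/350$ and $b_2=10$, so $b=0.1$. The nonzero eigenvalues of $A$ are 1 and 8, and

$$(s+1)(s+8)\chi(s)=\left(\varepsilon_P+\tfrac14\right)s^3+\left(9\varepsilon_P+\tfrac27+\tfrac b2\right)s^2+(8\varepsilon_P+5b)s+8b.$$

By the Routh–Hurwitz test, stability requires the product of the middle coefficients to exceed that of the outer ones.

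- At $P=0.99P_{\sup}$, the products are 0.247 and 0.208, so the system is stable.
- At $P=0.998P_{\sup}$, they are 0.183 and 0.202, so it is unstable.

### C. The value of a reserve

Let $\delta=0.25$. Without a reserve, (16) gives a threshold of exactly 50 sources per sensor. With a 10% reserve, $W\approx3.885$, and (18) guarantees universal stability for all $N\le4\times10^7$.

## 5. Conclusions

For the controller (2), the gain condition can be dropped whenever the number of sources per sensor is below a threshold set by the mismatch and the load reserve. Without a reserve, this threshold is exactly $1+(2/\delta-1)^2$. With a fixed reserve, its logarithm is asymptotic to $\pi^2/(2\delta^2)$. The change of regime begins at a reserve of order $\delta^4$.

The results are local and concern a single bus with ideal converters, resistive cables and undirected communication without delay. The thresholds are worst cases over all link weights, and the paths in Theorem 3 use widely spread weights. The constant $C_0$ has not been evaluated. Converter dynamics and graphs with comparable weights remain to be studied.

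## Appendix. Proofs of Lemmas 1–3

### Proof of Lemma 1

*Step 1: a monotone map.* Define

$$q(\phi)=\int_0^\phi\Big(|\cos t|-\frac2\pi\Big)dt,\qquad H(\rho)=\sqrt{\frac1{64}+\Lambda(\rho)^2}.$$

The function $q$ has period $\pi$ and equals $\sin\phi-2\phi/\pi$ on $[-\pi/2,\pi/2]$. Hence $|q|\le1/4$ and $|q'|\le2/\pi$, and $|q+q''|\le1$ wherever $\cos\phi\ne0$. For $\zeta=\rho e^{\mathrm j\phi}$, put

$$\Phi(\zeta)=\min\{\rho,1\}\,e^{\mathrm j\phi}\big(1+H(\rho)+q(\phi)+\mathrm j|\cos\phi|\big).$$

We claim that

$$\mathrm{Re}\big[(\zeta-\zeta')\overline{(\Phi(\zeta)-\Phi(\zeta'))}\big]\ge0\qquad\text{for all }\zeta,\zeta'\in\mathbb C. \tag{25}$$

The map $\Phi$ is locally Lipschitz, and smooth off the unit circle and the imaginary axis. Write $\Phi=e^{\mathrm j\phi}(G+\mathrm jF)$ with $G,F$ real, and put $\tau=\ln\rho$. Differentiation gives

$$\rho^{-1}\mathrm{Re}\big(d\zeta\,\overline{d\Phi}\big)=G_\tau\,d\tau^2+(F_\tau-F+G_\phi)\,d\tau\,d\phi+(G+F_\phi)\,d\phi^2.$$

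For $\rho>1$, the three coefficients are

$$\frac1{\pi^2H},\qquad-\frac2\pi,\qquad1+H+q+q''\ge H,$$

so the form is positive semidefinite. For $\rho<1$, they are $\rho$ times

$$\tfrac98+q\ge\tfrac78,\qquad q',\qquad\tfrac98+q+q''\ge\tfrac18.$$

This form is positive semidefinite because $7/16>4/\pi^2$. A segment not contained in the imaginary axis meets the exceptional set in finitely many points, and integration along it gives (25). The other segments follow by continuity.

*Step 2: two properties of $\Phi$.* Since $|11/8+\mathrm j|\le7/4$, we have

$$\mathrm{Re}\big[\mathrm j\zeta\,\overline{\Phi(\zeta)}\big]=\min\{\rho,1\}\,|\mathrm{Re}\,\zeta|,\qquad|\Phi(\zeta)|\le\psi(\rho):=\min\{\rho,1\}\Big(\frac{13}8+H(\rho)\Big). \tag{26}$$

The function $\psi$ has slope $7/4$ on $[0,1]$. It is concave on $[1,\infty)$, with right slope $8/\pi^2$ at 1. So it is increasing and concave on $[0,\infty)$. Also $\psi\le7/4+\Lambda$.

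*Step 3: the estimate.* Assume $v\ne0$ and put $\nu=\|v\|^2$. Choose $\theta$ with $|\theta|=1$ and $\theta\langle f,Rv\rangle\ge0$, and let $\xi=\nu\theta Rf$. Since $R$ is symmetric and contractive,

$$\nu|\langle f,Rv\rangle|=\langle\mathrm{Re}\,\xi,v\rangle,\qquad\|\xi\|\le\nu\|f\|,\qquad A\xi=\mathrm j(\nu\theta f-\xi).$$

Functions of $\xi$ are taken entrywise. Summing (25) over the links with weights $a_{il}$ gives $\mathrm{Re}\langle A\xi,\overline{\Phi(\xi)}\rangle\ge0$. Substitute the expression for $A\xi$ and use (26). Then apply Jensen's inequality with the probability weights $\mu_if_i$:

$$\big\langle\min\{|\xi|,1\},|\mathrm{Re}\,\xi|\big\rangle\le\nu\langle f,\psi(|\xi|)\rangle\le\nu\psi\big(\langle f,|\xi|\rangle\big)\le\nu\psi\big(\nu\|f\|^2\big). \tag{27}$$

For each $i$,

$$|v_i|\,|\mathrm{Re}\,\xi_i|\le\min\{|\xi_i|,1\}\,|\mathrm{Re}\,\xi_i|+v_i^2/4.$$

This is immediate if $|\xi_i|\ge|v_i|$. Otherwise it follows from $(|v_i|-|\xi_i|)|\xi_i|\le v_i^2/4$. Summing with the weights $\mu_i$, using (27) and dividing by $\nu$, we obtain

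$$|\langle f,Rv\rangle|\le\psi\big(\nu\|f\|^2\big)+\tfrac14\le2+\Lambda\big(\nu\|f\|^2\big).\qquad∎$$

### Proof of Lemma 2

The path is designed so that its complex link flows lie on a spiral.

*Step 1: real masses.* For $p\ge10$, put

$$J=p^3,\qquad\eta=\pi/p^2,\qquad\beta=1-\cos\eta,\qquad S_l=le^{\mathrm jl\eta}\quad(0\le l\le J).$$

Then $J\beta\le\pi^2/(2p)<1/2$ and $J^2\beta\le\pi^2p^2/2$. Define decreasing positive masses by

$$\hat m_J=p^3,\qquad\frac{\hat m_l}{\hat m_{l+1}}=\frac{1+(l-1)\beta}{1-(l+1)\beta}\quad(1\le l<J). \tag{28}$$

They satisfy

$$\ln\frac{\hat m_1}{\hat m_J}\le\sum_{l<J}\frac{2l\beta}{1-J\beta}\le\frac{\pi^2p^2}2+O(p).$$

Put $m_l=\lceil\hat m_l\rceil$. Since $n_0\le2p^6\hat m_1/\hat m_J$, property 1) holds.

*Step 2: link weights.* Let $\xi_l=(S_l-S_{l-1})/\hat m_l$. For $1\le l<J$,

$$e^{-\mathrm jl\eta}\xi_l=\frac{1+(l-1)\beta+\mathrm j(l-1)\sin\eta}{\hat m_l},\qquad e^{-\mathrm jl\eta}\xi_{l+1}=\frac{1-(l+1)\beta+\mathrm j(l+1)\sin\eta}{\hat m_{l+1}}.$$

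By (28), the real parts agree, and the second imaginary part is larger. So there is $a_l>0$ with $a_l(\xi_{l+1}-\xi_l)=\mathrm jS_l$. Give link $(l,l+1)$ the weight $a_l$, and put $\hat M=\mathrm{diag}\{\hat m_l\}$.

The vector $(L_0+\mathrm j\hat M)\xi$ then vanishes except for its last entry, which is $\mathrm jS_J$. Let $\hat R=\mathrm j(L_0+\mathrm j\hat M)^{-1}\hat M$. The symmetry of $L_0+\mathrm j\hat M$ yields

$$(\hat Rv)_J=\frac1{S_J}\sum_{l=1}^Jv_l(S_l-S_{l-1}). \tag{29}$$

*Step 3: the response in each direction.* Fix an angle $\gamma$ and put $T_l=l\cos(l\eta+\gamma-J\eta)$. By (29), the maximum of $\mathrm{Re}[e^{\mathrm j\gamma}(\hat Rv)_J]$ over real $v$ with $\|v\|_\infty\le1$ is $J^{-1}\sum|T_l-T_{l-1}|$.

For some $l_0\in\{0,\dots,p^2-1\}$, the cosine has modulus at least $\cos\eta$. At the indices $l_0+tp^2$, $t=0,\dots,p-1$, the cosines alternate in sign and $|T_l|\ge tp^2\cos\eta$. The maximum is therefore at least

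$$\frac{p^2\cos\eta}{J}\sum_{t=1}^{p-1}(2t-1)=\frac{(p-1)^2}{p}(1-\beta)\ge p-2, \tag{30}$$

where the last step uses $p^2\beta\le1$.

*Step 4: integer masses.* Write $M=\hat M(I+\Theta)$, where $\Theta$ is diagonal with entries in $[0,p^{-3}]$. The solution of (8) satisfies

$$z=\hat Rv+\hat R\Theta(v-z).$$

Apply Lemma 1 with $\mu$ proportional to $\hat m$ and $f$ supported at one node, treating real and imaginary parts of the input separately. By Step 1, $\|\hat R\|_\infty=O(p)$. For large $p$, it follows that $\|z\|_\infty=O(p)$, and then $\|z-\hat Rv\|_\infty=O(1/p)$, uniformly in $v$.

The attainable values of $z_J$ form a compact convex set. By (30), its support function is at least $p-3$ in every direction when $p$ is large. Hence it contains the disc of radius $p-3$ about the origin. ∎

### Proof of Lemma 3

The vectors $z_\Omega=\mathrm j(\mathrm jI+L_\Omega)^{-1}v$ have Euclidean norm at most that of $v$. Dividing $(L_\Omega+\mathrm jI)z_\Omega=\mathrm jv$ by $\Omega$ shows that every limit point is constant on clusters. Summing the undivided equations over a cluster cancels its internal links, so every limit point satisfies (8). The solution of (8) is unique, because $L_0+\mathrm jM$ has positive definite imaginary part. ∎
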